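\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\conv}{\mathop{\mathrm{conv}}\nolimits}
\newcommand{\eee}{{\rm e}}
\newcommand{\dd}{{\rm d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Regular simplex and regular crosspolytope]{Mean width of the regular simplex and crosspolytope via the binomial theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kabluchko, Litvak and Zaporozhets compared the mean widths of the regular simplex and the regular crosspolytope with $2n$ vertices. In terms of independent standard Gaussian variables $\eta_1,\eta_2,\ldots$, they proved that
$$
1\leq \frac{\E\,\max\{|\eta_1|,\dots,|\eta_n|\}}{\E\,\max\{\eta_1,\dots,\eta_{2n}\}}\leq \sqrt{\frac{2n}{2n-1}},
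$$
and that the ratio equals $1+(1+o(1))/(8n\log n)$ as $n\to\infty$. We give short elementary proofs of both statements. Gaussian interpolation and Slepian's lemma are replaced by one chain of inequalities between polynomials in a single variable. For $n\geq 2$ the argument improves the upper bound to $4n/(4n-1)$, and this bound holds for independent copies of any non-zero integrable symmetric random variable.
\end{abstract}

\maketitle

\section{Mean width and expected maxima}

\subsection{Introduction}
Up to a factor depending only on the dimension of the ambient space, the mean width of a convex compact set $K$ is its first intrinsic volume $V_1(K)$. The simplex mean width conjecture asserts that the convex hull of $m$ unit vectors has the largest $V_1$ when it is the regular simplex $T_{m-1}$ inscribed in the unit sphere of $\R^{m-1}$; see~\cite{litvak} for its history.

For $m=2n$, a natural competitor is the regular crosspolytope
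$$
C_n=\conv(\pm e_1,\dots,\pm e_n),
$$
where $e_1,e_2,\ldots$ are orthonormal. Kabluchko, Litvak and Zaporozhets~\cite{KLZ} showed that $V_1(C_n)\leq V_1(T_{2n-1})$ and determined how small the gap is. They obtained the inequality by Chatterjee's method~\cite{chatterjee}: the maximum is smoothed and its expectation is differentiated along a path of covariance matrices. The sign of the derivative is then found by symmetrizing a four-dimensional Gaussian integral. Gu\'edon and Souli~\cite{GS} adapted this approach to other functionals.

The full conjecture has recently been proved in preprints by Mulgund~\cite{mulgund1,mulgund2} and by Jin, Li, Tan and Wang~\cite{JLTW}. These results contain the inequality $V_1(C_n)\leq V_1(T_{2n-1})$, but their proofs deal with arbitrary configurations and are far more involved than this case requires. We show that the comparison follows in a few lines from the binomial theorem, and that the same lines give the asymptotic size of the gap. No result of the papers just mentioned is used, and we make no claim about other configurations.

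\subsection{Probabilistic statement}
Let $\eta_1,\eta_2,\ldots$ be independent standard Gaussian variables and put
$$
A_n:=\E\,\max\{|\eta_1|,\dots,|\eta_n|\},\qquad B_n:=\E\,\max\{\eta_1,\dots,\eta_{2n}\}.
$$
Sudakov's formula~\cite{sudakov} states that $V_1(K)=\sqrt{2\pi}\,\E\,\sup_{x\in K}\sum_{i=1}^d x_i\eta_i$ for every convex compact $K\subset\R^d$. The simplex $S_{2n-1}:=\conv(e_1,\dots,e_{2n})$ is regular and has circumradius $\sqrt{(2n-1)/(2n)}$. Hence
\begin{equation}\label{eq:dictionary}
V_1(C_n)=\sqrt{2\pi}\,A_n,\qquad
\sqrt{\frac{2n-1}{2n}}\,V_1(T_{2n-1})=V_1(S_{2n-1})=\sqrt{2\pi}\,B_n,
\end{equation}
and the problem is to compare $A_n$ with $B_n$.

\section{Comparing the simplex and the crosspolytope}

\subsection{Bounds in every dimension}
The first result we reprove is~\cite[Theorem~2.1]{KLZ}.

\begin{theorem}\label{theo:gauss}
For every $n\in\N$,
$$
B_n\leq A_n\leq \sqrt{\frac{2n}{2n-1}}\,B_n.
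$$
\end{theorem}

For $n\geq 2$ the Gaussian law plays no role here. In Section~\ref{sec:proof1} we deduce Theorem~\ref{theo:gauss} from the following stronger statement, which we have not found in the literature.

\begin{theorem}\label{theo:symm}
Let $n\geq 2$, and let $X_1,\dots,X_{2n}$ be independent copies of an integrable random variable $X$ such that $X$ and $-X$ have the same distribution. Then
$$
\E\,\max_{1\leq i\leq 2n}X_i\leq \E\,\max_{1\leq i\leq n}|X_i|\leq \frac{4n}{4n-1}\,\E\,\max_{1\leq i\leq 2n}X_i.
$$
\end{theorem}

By~\eqref{eq:dictionary}, Theorem~\ref{theo:gauss} has the following geometric form.

\begin{corollary}
One has $V_1(S_{2n-1})\leq V_1(C_n)\leq V_1(T_{2n-1})$ for all $n\in\N$.
\end{corollary}

\subsection{Asymptotic size of the gap}
The second result is~\cite[Theorem~2.3]{KLZ}. We prove it in Section~\ref{sec:proof2}.

\begin{theorem}\label{theo:asympt}
As $n\to\infty$,
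$$
\frac{A_n}{B_n}=1+\frac{1+o(1)}{8n\log n}.
$$
\end{theorem}

In particular, the sequence $n\log n\,(A_n/B_n-1)$ is bounded. Together with Theorem~\ref{theo:symm} and~\eqref{eq:dictionary}, this gives the next corollary.

\begin{corollary}
There is an absolute constant $C>0$ such that for all $n\geq2$,
$$
1\leq \frac{A_n}{B_n}\leq \min\left\{\frac{4n}{4n-1},\,1+\frac{C}{n\log n}\right\}.
$$
Moreover, $V_1(C_n)/V_1(T_{2n-1})=1-(1+o(1))/(4n)$ as $n\to\infty$.
\end{corollary}

Our starting point comes from~\cite[Section~5]{KLZ}, where the asymptotic formula is proved by writing $A_n$ and $B_n$ as integrals of tail probabilities and applying dominated convergence. A version of the middle inequality in~\eqref{eq:chain} below, without the term $q^{2n}$, also appears there. The main new step is the last inequality in~\eqref{eq:chain}. It compares the integrands pointwise and so removes the need for interpolation. In the asymptotic part, we use the tail probability as the variable of integration. One elementary majorant then covers the whole range, and neither Taylor expansions nor separate remainder estimates are needed.

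\section{Proofs of Theorems~\ref{theo:gauss} and~\ref{theo:symm}}\label{sec:proof1}

\begin{proof}[Proof of Theorem~\ref{theo:symm}]
For $0\leq q\leq 1/2$ write $p:=1-q$ and define
$$
a_n(q):=1-(p-q)^n,\qquad b_n(q):=1-p^{2n}-q^{2n}.
$$
For $t\geq 0$ let $q(t):=\P[X>t]=\P[X<-t]\leq 1/2$. Applying the identity $\E\,Y=\int_0^\infty(\P[Y>t]-\P[Y<-t])\,\dd t$ to the two maxima, we get
\begin{equation}\label{eq:integrals}
\E\,\max_{1\leq i\leq n}|X_i|=\int_0^\infty a_n(q(t))\,\dd t,\qquad
\E\,\max_{1\leq i\leq 2n}X_i=\int_0^\infty b_n(q(t))\,\dd t.
\end{equation}
Thus the theorem follows by integration once we show that, for $n\geq 2$,
\begin{equation}\label{eq:chain}
0\leq nq^2(p-q)^{n-1}\leq a_n(q)-b_n(q)\leq nq^2p^{2n-2}\leq \frac{b_n(q)}{4n-1}.
\end{equation}

Since $p-q=p^2-q^2\geq 0$, we have
$$
a_n(q)-b_n(q)=p^{2n}+q^{2n}-(p^2-q^2)^n.
$$
The lower bound on this difference comes from the first two terms of the binomial expansion of $p^{2n}=((p-q)+q^2)^n$. For the upper bound, put $z:=q^2/p^2\in[0,1]$. Bernoulli's inequality gives
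$$
(1-z)^n\geq (1-z)(1-(n-1)z)=1-nz+(n-1)z^2\geq 1-nz+z^n,
$$
and we multiply by $p^{2n}$.

For the last inequality in~\eqref{eq:chain}, keep the first three terms of
$$
b_n(q)=\sum_{k=1}^{2n-1}\binom{2n}{k}p^{2n-k}q^k.
$$
As $n\geq 2$, we have $\binom{2n}{3}\geq \frac16\cdot 2n\cdot\frac{3n}{2}\cdot n=\frac{n^3}{2}$. Therefore
$$
b_n(q)\geq nqp^{2n-3}\left(2p^2+(2n-1)pq+\frac{n^2q^2}{2}\right)\geq (4n-1)\,nq^2p^{2n-2},
$$
where the second step is $(2p-nq)^2\geq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}]
For $n\geq 2$ apply Theorem~\ref{theo:symm} and note that $(1-\frac1{4n})^2>1-\frac1{2n}$. For $n=1$, taking expectations in $2\max\{\eta_1,\eta_2\}=\eta_1+\eta_2+|\eta_1-\eta_2|$ gives $2B_1=\sqrt2\,A_1$, that is, $A_1=\sqrt 2\,B_1$.
\end{proof}

\begin{remark}
The last identity shows that the assumption $n\geq 2$ in Theorem~\ref{theo:symm} is necessary. For $n=2$ the constant $8/7$ is attained when $X$ is a random sign. For general $n\geq 2$, let $X$ take each of the values $\pm1$ with probability $1/(2n)$ and vanish otherwise. By~\eqref{eq:integrals} and~\eqref{eq:chain}, the ratio of the two expectations is then at least $1+1/(4\eee n)$. So the order $1/n$ cannot be improved in the class of symmetric laws.
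\end{remark}

\section{Proof of Theorem~\ref{theo:asympt}}\label{sec:proof2}

Let $\varphi$ be the standard normal density and $\bar\Phi(t):=\P[\eta_1>t]$. We write $f\sim g$ if $f/g\to1$. The only Gaussian input is the classical tail estimate~\cite[Section~VII.1]{feller}
\begin{equation}\label{eq:mills}
\bar\Phi(t)\leq \frac{\varphi(t)}{t}\quad (t>0),\qquad \bar\Phi(t)\sim\frac{\varphi(t)}{t}\quad (t\to\infty).
\end{equation}
It implies $2\log(1/\bar\Phi(t))\sim t^2$. Consequently, the continuous function
$$
h(q):=\frac{q\sqrt{2\log(1/q)}}{\varphi(\bar\Phi^{-1}(q))},\qquad 0<q\leq \frac12,
$$
tends to $1$ as $q\to0$, and is therefore bounded.

Let $n\geq 2$ and substitute $\bar\Phi(t)=x/(2n)$ in~\eqref{eq:integrals}. This gives
\begin{equation}\label{eq:gap}
4n\sqrt{2\log (2n)}\,(A_n-B_n)=\int_0^n g_n(x)\,h\Big(\frac{x}{2n}\Big)\sqrt{\frac{\log (2n)}{\log(2n/x)}}\,\dd x,
\end{equation}
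where $g_n(x):=\frac{4n}{x}\,(a_n-b_n)(\frac{x}{2n})$. For $0<x\leq n$, the chain~\eqref{eq:chain} yields
$$
x\Big(1-\frac xn\Big)^{n-1}\leq g_n(x)\leq x\Big(1-\frac{x}{2n}\Big)^{2n-2}\leq x\eee^{-x/2}.
$$
In the same range $\log(2n/x)\geq\log 2$, so that
$$
\frac{\log (2n)}{\log(2n/x)}=1+\frac{\log x}{\log(2n/x)}\leq 1+x.
$$
Hence the integrand in~\eqref{eq:gap} tends to $x\eee^{-x}$ for every $x>0$ and is bounded by $(\sup h)\,x\sqrt{1+x}\,\eee^{-x/2}$. By dominated convergence, the integral tends to $\int_0^\infty x\eee^{-x}\,\dd x=1$. Thus
$$
A_n-B_n\sim\frac{1}{4n\sqrt{2\log n}}.
$$
Dividing by $B_n\sim\sqrt{2\log n}$ proves the theorem.

The relation $B_n\sim\sqrt{2\log n}$ is standard, and we recall why it holds. Since $A_n-B_n\to0$, it suffices to treat $A_n$. The function $a_n$ is increasing and satisfies $1-\eee^{-2nq}\leq a_n(q)\leq\min\{1,2nq\}$. So~\eqref{eq:integrals} and~\eqref{eq:mills} give, for every $s>0$,
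$$
s\big(1-\eee^{-2n\bar\Phi(s)}\big)\leq A_n\leq s+2n\int_s^\infty\bar\Phi(t)\,\dd t\leq s+\frac{2n\varphi(s)}{s^2}.
$$
With $s=\sqrt{2\log n}$ the right-hand side is $s+o(1)$. With $s=\theta\sqrt{2\log n}$ and any fixed $\theta\in(0,1)$, we have $n\bar\Phi(s)\to\infty$, so the left-hand side is $(1-o(1))s$. Letting $\theta\uparrow1$ gives $A_n\sim\sqrt{2\log n}$. \hfill$\Box$

\end{document}
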